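# Limits of Faster Rates in Private Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Differentially Private Stochastic Convex Optimization (DP-SCO) under the Tsybakov Noise Condition (TNC), which asks the population risk to grow like the $\theta$-th power of the distance to its set of minimizers. For Lipschitz losses and every $\theta>1$, Su, Hu and Wang give an $(\epsilon,\delta)$-DP excess risk of $\tilde O\big((\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon})^{\frac\theta{\theta-1}}\big)$. The published dimension-dependent lower bounds require $\theta\ge2$.

In the first part of the paper, we prove that this rate is optimal up to logarithms, for every $\theta>1$, among algorithms that make polynomially many queries to the losses. A query may return all gradients at a point or solve a regularized empirical risk minimization problem exactly. Only the final output has to be private.

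In the second part, we allow arbitrary algorithms and prove a lower bound of $\tilde\Omega\big(\min\{1,\frac{d^{1/3}}{n\epsilon^{2/3}}\}^{\frac\theta{\theta-1}}\big)$ whenever $\epsilon d$ is at least polylogarithmic. We also exhibit a private convex problem that can be solved with $O(d\log d)$ samples, but at that sample size only with $\exp(\tilde\Omega(d))$ queries. All our hard instances grow linearly away from a flat set of minimizers.

## 1 Introduction

Differential privacy (Dwork et al., 2006) makes the error of convex learning depend on the dimension. With $n$ samples in $\mathbb R^d$, the optimal excess population risk for Lipschitz convex losses is about $\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}$ (Bassily et al., 2019; Feldman et al., 2020). A growth condition on the risk allows faster rates. Su, Hu and Wang (2022) and Asi, Levy and Duchi (2021) showed that growth of order $\theta>1$ raises this quantity to the power $\frac\theta{\theta-1}$.

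Both papers prove matching lower bounds for $\theta\ge2$, using the loss $\frac1\theta\|w\|^\theta-\langle w,x\rangle$. For $\theta<2$ this instance is not admissible, because it grows only quadratically around a nonzero minimizer. That leaves the range $1<\theta<2$, which is exactly where the rates beat those of strongly convex functions. So we ask:

**When the population risk satisfies TNC with $1<\theta<2$, how far can the dependence on the dimension be improved?**

We answer this up to logarithms for query-efficient algorithms, and we give a polynomial limit for all algorithms. We use a feature of the definition in Su et al. that is absent from Asi et al.: growth is measured from a *set* of minimizers. Our results are the following.

- For every $\theta>1$, an algorithm making $Q$ queries has excess risk
$$\tilde\Omega\Big(\min\Big\{1,\frac{\sqrt{d/\log(ndQ)}}{n\epsilon}\Big\}^{\frac\theta{\theta-1}}\Big)$$
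(Theorem 1). Hence the rate of Su et al. for Lipschitz losses is the minimax rate for polynomial $Q$ (Corollary 1).

- With no restriction on the algorithm, the same bound holds with $\frac{d^{1/3}}{n\epsilon^{2/3}}$ inside the minimum (Theorem 2). For linear growth and constant $\epsilon$, this separates the two definitions. A unique minimizer can be located with $\mathrm{polylog}(d)$ samples, while a set of minimizers requires $\tilde\Omega(d^{1/3})$.

- The number of queries does affect the sample complexity. Under linear growth, exponentially many queries reduce it from $\tilde\Omega(\sqrt d/\epsilon)$ to $\tilde O(d+1/\epsilon)$ (Theorem 3 and Corollary 2).

The proofs are in the Appendix.

## 2 Related Work

Lower bounds for private convex optimization go back to Bassily, Smith and Thakurta (2014), who build on fingerprinting codes (Boneh and Shaw, 1998; Tardos, 2008; Bun, Ullman and Vadhan, 2014). Under growth with $\theta<2$, Asi et al. (2021) prove a one-dimensional lower bound and leave higher dimensions open. The later work of Xu et al. (2025) on TNC with heavy tails also restricts its lower bound to $\theta\ge2$.

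On query complexity, Gopi, Lee and Liu (2022) bound the number of value queries needed in DP-SCO. Menart and Nikolov (2025) prove lower bounds for optimizers that work through a private oracle. Our oracle is exact and non-private, and we bound the number of samples in terms of the number of queries.

**Borrowed techniques.** We use four known ideas.

**1)** Lemma 6 is the score form of the fingerprinting argument (Dwork et al., 2015; Cai, Wang and Zhang, 2021). Padding with uninformative records follows Bassily et al. (2014).

**2)** Hiding a random direction from an oracle is standard in optimization lower bounds; see Woodworth and Srebro (2016). Combining fingerprinting with hidden information parallels the hardness results based on traitor tracing (Dwork et al., 2009; Ullman, 2013).

**3)** Giving each record a random half of exponentially many directions comes from Feldman's (2016) lower bound for non-private empirical risk minimization (ERM).

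**4)** Algorithm 2 is an instance of propose-test-release (Dwork and Lei, 2009).

The new ingredient is a family of convex losses that carries a fingerprinting code, and whose population risk is exactly flat on a parallelotope and grows linearly outside it.

## 3 Preliminaries

Norms are Euclidean unless marked otherwise. We write $\Lambda=\log(3nd)$. The notation $\tilde O,\tilde\Omega$ hides powers of $\Lambda$ and $\log(1/\delta)$, and constants in rates may depend on $\theta$. Throughout, $0<\epsilon\le1$ and $0<\delta\le\frac1{100n}$.

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(S)\in E)\le e^\epsilon\Pr(\mathcal A(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ that differ in one record.

It follows that changing $j$ records moves the output distribution by at most $j(\epsilon+\delta)$ in total variation.

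**Definition 2 (DP-SCO).** We identify a record with its loss, a convex $L$-Lipschitz function on $\mathbb R^d$. Given a closed convex set $\mathcal W$ and i.i.d. losses $f_1,\dots,f_n\sim\mathcal D$, a private algorithm outputs $w_{\rm priv}\in\mathcal W$. Its excess population risk is $F(w_{\rm priv})-F^*$, where $F=\mathbb E_{f\sim\mathcal D}f$ and $F^*=\min_{\mathcal W}F$.

**Definition 3 (TNC).** Let $\mathcal W_*=\arg\min_{\mathcal W}F$. The function $F$ is $(\theta,\lambda)$-TNC if
$$F(w)-F^*\ge\lambda\,\mathrm{dist}(w,\mathcal W_*)^\theta\qquad\text{for all }w\in\mathcal W .$$

This is the definition of Su et al., except that we also allow $\theta=1$. Algorithms may know $\mathcal W$, $L$, $\theta$ and $\lambda$.

**Definition 4 (Queries).** A query consists of weights $\omega\in[0,\infty)^n$ and a proper, closed, strongly convex function $\psi:\mathbb R^d\to\mathbb R\cup\{\infty\}$. The answer is the point
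$$\hat w=\arg\min_w\ \sum_i\omega_if_i(w)+\psi(w),$$
together with $f_i(\hat w)$ and the minimum-norm element of $\partial f_i(\hat w)$ for every $i$. A *$Q$-query algorithm* accesses the data only through at most $Q$ adaptive queries. By $Q=\infty$ we mean an algorithm that is given the losses in full.

If $\psi$ is the indicator of a point, the query returns all values and gradients there. Other choices give proximal steps and constrained regularized ERM. Memory and computation between queries are unlimited.

## 4 Optimal Rates for Query-Efficient Algorithms

### 4.1 Upper Bounds

We first recall the rate to be matched. It is due to Su et al. (2022) and, for a unique minimizer, to Asi et al. (2021). The Appendix repeats the short restart argument in order to count the queries.

**Lemma 1.** Let $\theta>1$. There is an $(\epsilon,\delta)$-DP algorithm with $O(\log^2n)$ queries whose expected excess risk on every $(\theta,\lambda)$-TNC instance is $\tilde O(\mathcal R)$, where
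$$\mathcal R=\Big(\frac{L^\theta}\lambda\Big)^{\frac1{\theta-1}}\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\Big\}^{\frac\theta{\theta-1}} .$$

### 4.2 Lower Bounds

Our lower bounds all follow from one statement about linear growth. From here on, $C$ is a sufficiently large absolute constant.

**Proposition 1.** Let $s\in(0,1]$ and $Q\in\mathbb N\cup\{\infty\}$ satisfy
$$d\ \ge\ C\Lambda^3\,\max\{1,sn\epsilon\}^2\,\big(\Lambda+\min\{\log Q,\ sn\}\big).\tag{1}$$
Let $\mathcal W$ be a ball of radius $R$. For every $(\epsilon,\delta)$-DP $Q$-query algorithm, there is a distribution of convex $L$-Lipschitz losses such that $F$ is $(1,\frac{sL}{20})$-TNC and
$$\Pr\Big(\mathrm{dist}(w_{\rm priv},\mathcal W_*)>\frac R{20200}\Big)>\frac1{10}.$$

On a bounded set, linear growth implies TNC for every $\theta>1$. Choosing $R$ and $s$ gives our first theorem.

**Theorem 1.** Let $\theta>1$ and $H=\Lambda+\log Q$, and assume $d\ge C\Lambda^3H$. There is a ball $\mathcal W$ on which every $(\epsilon,\delta)$-DP $Q$-query algorithm has a $(\theta,\lambda)$-TNC instance such that, with probability at least $\frac1{10}$,
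$$F(w_{\rm priv})-F^*=\Omega\left(\Big(\frac{L^\theta}\lambda\Big)^{\frac1{\theta-1}}\min\Big\{1,\ \frac{\sqrt d}{n\epsilon\sqrt{\Lambda^3H}}\Big\}^{\frac\theta{\theta-1}}\right).$$

**Corollary 1.** For every fixed $\theta>1$, the minimax expected excess risk of $(\epsilon,\delta)$-DP algorithms with $\mathrm{poly}(n,d)$ queries is $\tilde\Theta(\mathcal R)$.

**Remark 1.** Our losses are not smooth. The lower bounds should therefore be compared with the non-smooth theorem of Su et al. (Appendix A of their arXiv version), whose rate equals that of their smooth theorem.

### 4.3 The Hard Instance

By rescaling, take $L=1$ and let $\mathcal W$ be the ball of radius $101\sqrt d$ about the origin. Fix a large absolute constant $C_1$, and take $C$ much larger than $C_1$. Set
$$N=\max\{1,sn\epsilon\},\quad t_0=\frac1{100N},\quad k=\lceil1000N^2\Lambda\rceil,\quad h=\lceil C_1N^2\Lambda^3\rceil,\quad\sigma=\frac2{\sqrt h}.$$
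There are two cases.

- **Case A** ($\log Q\le sn$): set $M=1$.
- **Case B** ($\log Q>sn$): set $M=\lceil100\,d\,2^{100sn}\rceil$.

An instance has a parameter $\mu=(a,\Xi,J,t)$, whose components are drawn independently:

- $a$ is uniform in the ball of radius $100\sqrt d$ about the origin;
- $\Xi$ is a matrix with columns $\xi_{lj}\sim\mathcal N(0,I_d/d)$, for $l\in[k]$ and $j\in[M]$;
- each $J_l$ is uniform in $[M]$;
- each $t_l$ is uniform in $[t_0,1-t_0]$.

We call $\xi_l=\xi_{lJ_l}$ the *true* directions, and the other columns *decoys*. With $U=[\xi_1,\dots,\xi_k]$, the set of minimizers will be
$$K=\{a+Up:\ p\in[-1,1]^k\}.$$
For $t\in(0,1)$, define a distribution on $\{\pm1\}\times\{1,2,\dots\}$ by
$$P_t(+1,y)=t^2(1-t)^{y-1},\qquad P_t(-1,y)=(1-t)^2t^{y-1}.$$
Let $\mathcal P_\mu$ be the distribution of the loss returned by Algorithm 1.

> **Algorithm 1: Hard-Loss$(\mu)$**
>
> 1. With probability $1-s$, return the zero loss. Otherwise call the record *active* and continue.
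> 2. Independently for each $l\in[k]$, draw $(x_l,y_l)\sim P_{t_l}$. Set $v=a+Ux$.
> 3. For each $l$, draw a list $A_l\subseteq[M]$ that contains $J_l$, and contains each other index independently with probability $\frac12$.
> 4. Return
> $$f(w)=\min_z\Big\{\sigma\sum_{l,j}y_lz_{lj}+\Big\|w-v+\sum_{l,j}x_lz_{lj}\xi_{lj}\Big\|\Big\},\tag{2}$$
> where $z\in[0,2]^{k\times M}$ and $z_{lj}=0$ for $j\notin A_l$.

The loss (2) is $1$-Lipschitz, and it is convex because it is a partial minimum of a jointly convex function. It is the distance to a vertex $v$ of $K$, except that moving along a listed direction costs only $\sigma y_l$ per unit. Since $\mathbb E[x_ly_l]=0$ for every $t_l$, the slopes along $K$ cancel in expectation. A rare sign compensates by having a large slope.

Suppose that almost all records have $x_l=-1$. The direction $\xi_l$ is then hidden. In Case A, an answer depends on it only if a subgradient has correlation above $\sigma$ with it. In Case B, many decoys appear in every list, and $\xi_l$ looks like one of them. An accurate output must therefore stay on the majority side of $K$ in this direction. This is the marking assumption of a fingerprinting code, and it contradicts privacy.

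Up to logarithms, hiding needs $\sigma^2d\gtrsim\min\{\log Q,sn\}$, while the Lipschitz bound needs $\sigma\lesssim1/N$. Together these give (1).

## 5 Rates for Unrestricted Algorithms

We now let the algorithm read the losses in full. Taking $Q=\infty$ in Proposition 1 gives the following.

**Theorem 2.** Let $\theta>1$ and $\epsilon d\ge2C\Lambda^4$. There is a ball $\mathcal W$ on which every $(\epsilon,\delta)$-DP algorithm has a $(\theta,\lambda)$-TNC instance such that, with probability at least $\frac1{10}$,
$$F(w_{\rm priv})-F^*=\Omega\left(\Big(\frac{L^\theta}\lambda\Big)^{\frac1{\theta-1}}\min\Big\{1,\ \frac{d^{1/3}}{n\epsilon^{2/3}\Lambda^{4/3}}\Big\}^{\frac\theta{\theta-1}}\right).$$

So the dimension cannot be moved outside the power $\frac\theta{\theta-1}$. No bound of the form $d^{c}\big(\frac1{\sqrt n}+\frac1{n\epsilon}\big)^{\frac\theta{\theta-1}}$ holds with $c$ independent of $\theta$. To see this, take $\epsilon=1$, $n\approx d^{1/4}$ and $\theta$ close to $1$.

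**Remark 2.** Proposition 1 needs non-unique minimizers, as a standard sample-and-aggregate argument shows (Nissim et al., 2007). Suppose $F$ is $(1,\lambda)$-TNC with a unique minimizer, and the target distance is $r$.

Split the data into $O(\log(1/\delta)/\epsilon)$ groups. On each group, restarted SGD reaches distance $r/(200d^{3/2})$ with high probability from $(L/\lambda)^2$ samples, up to logarithmic factors (Xu, Lin and Yang, 2017). A randomly shifted grid of side $r/\sqrt d$ then puts all the estimates in one cell with probability at least $0.99$. A private histogram releases that cell. The sample size depends only logarithmically on $d$.

Next we show that the dependence on $Q$ in (1) cannot be removed. Let $\theta=1$ and $\kappa=L/\lambda\ge1$. Let $\mathcal W$ have diameter $D$, and fix $w_0\in\mathcal W$ and a target distance $r\le D$. Put
$$\alpha=\frac{r^2\epsilon^2}{120^2\,dD\log(2/\delta)}.$$
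Let $\mathcal V\subseteq\mathcal W$ be an $\frac\alpha{10\kappa}$-net of size at most $(30\kappa D/\alpha)^d$, and define the seminorm
$$|G|_{\mathcal V}=\max_{w,w'\in\mathcal V}\frac{|G(w)-G(w')|}{\|w-w'\|+\alpha}.$$
Let $\mathcal G$ be the class of convex, $L$-Lipschitz, $(1,\lambda)$-TNC functions on $\mathcal W$.

> **Algorithm 2: Test-and-Project$(S)$**
>
> 1. Query $\hat F_S=\frac1n\sum_if_i$ on $\mathcal V$, and compute $\mathrm{fit}(S)=\inf_{G\in\mathcal G}|\hat F_S-G|_{\mathcal V}$.
> 2. If $\mathrm{fit}(S)+\mathrm{Lap}(\frac{4L}{n\epsilon})>\frac\lambda{16}$ or $\mathrm{fit}(S)\ge\frac\lambda8$, return $w_0$.
> 3. Choose $G_S\in\mathcal G$ with $|\hat F_S-G_S|_{\mathcal V}\le\frac\lambda8$. Let $p_S$ be the projection of $w_0$ onto $\arg\min G_S$.
> 4. Return the projection onto $\mathcal W$ of $p_S+\mathcal N\big(0,\frac{36D\alpha\log(2/\delta)}{\epsilon^2}I_d\big)$.

**Theorem 3.** Suppose $n\ge C\kappa^2d\log(30\kappa D/\alpha)+C\kappa\log(2/\delta)/\epsilon$. Then Algorithm 2 is $(\epsilon,\delta)$-DP. On every $(1,\lambda)$-TNC instance, its output is within $r$ of $\mathcal W_*$ with probability at least $0.97$.

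**Corollary 2.** Let $\mathcal W$ be the unit ball, $\epsilon=1/d$ and $\delta=1/d^2$, with $d$ large. Consider the task of privately finding a point within $1/20200$ of $\mathcal W_*$, with probability $0.9$, on every $(1,L/20)$-TNC instance. For some $n=O(d\log d)$, the task can be solved with $\exp(O(d\log d))$ queries. At this sample size, every algorithm that solves it makes $\exp(\Omega(d/\log^5d))$ queries.

## 6 Conclusion

For Lipschitz convex losses under TNC, we showed that the known rate is optimal for every $\theta>1$ when the number of queries is polynomial. We also showed that, for constant $\epsilon$, no algorithm can replace its $\sqrt d$ by less than $d^{1/3}$, up to logarithms.

Two questions are not settled here. 1) For unrestricted algorithms and constant $\epsilon$, our bounds leave a gap between $d^{1/3}$ and $\sqrt d$. 2) Theorem 1 concerns oracle access, and we do not prove a running-time bound for losses given by explicit short descriptions.

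## Appendix A. Omitted Proofs

We first show that the instance has linear growth (A.1), and then that no private algorithm solves it (A.2). The remaining statements follow in A.3.

### A.1 Growth of the Hard Instance

By (1) and the choice of constants,
$$k\le h,\qquad3\sqrt k\le\frac{\sqrt d}{200},\qquad\log\frac1{t_0}\le\Lambda,\qquad d\ge\frac C{2C_1}\,h\,\big(\Lambda+\min\{\log Q,sn\}\big).\tag{3}$$

Under $P_t$, the sign is $+1$ with probability $t$. Given the sign $+1$ (respectively $-1$), $y$ is geometric with parameter $t$ (respectively $1-t$). Let $Z=\partial_t\log P_t(x,y)$ be the score. Then
$$\mathbb E[xy]=0,\qquad\mathbb Ey^2\le\frac2{t(1-t)},\qquad\mathbb EZ=0,\qquad\mathbb EZ^2=\frac3{t(1-t)}.\tag{4}$$
For the last identity, note that given $x=+1$, the score $\frac2t-\frac{y-1}{1-t}$ has mean $\frac1t$ and variance $\frac1{t^2(1-t)}$. The other sign is symmetric. For $t$ uniform in $[t_0,1-t_0]$, integration gives
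$$\mathbb E\frac1{t(1-t)}\le4\Lambda,\qquad\mathbb E\sqrt{\frac3{t(1-t)}}\le\frac{\sqrt3\,\pi}{0.98}\le6.\tag{5}$$

Call $\mu$ *good* if both of the following hold:

- $\frac12\|z\|\le\|\Xi z\|\le\frac32\|z\|$ for every $z$ with at most $2h$ nonzero entries;
- $\sum_l\frac1{t_l(1-t_l)}\le B:=400k\Lambda+2/t_0$.

The first is the restricted isometry property. A Gaussian matrix has it with probability $0.99$ once $d$ exceeds a constant times $h\log(2kM)$ (Baraniuk et al., 2008), which (3) ensures. For the second, use (5) and Markov's inequality. Hence, *conditionally on any value of a single $t_l$, the parameter is good with probability at least $0.98$.*

**Lemma 2.** Let $\mu$ be good. For every $p\in\mathbb R^k$ and every vector $\zeta$ supported on the decoys,
$$\tfrac12\|(p,\zeta)\|-\sigma\|\zeta\|_1\ \le\ \|Up+\Xi\zeta\|\ \le\ \tfrac32\|(p,\zeta)\|+\sigma\|\zeta\|_1 .$$

*Proof.* We use the usual block decomposition from compressed sensing. Sort the entries of $\zeta$ by decreasing magnitude, and split them into blocks $\zeta^1,\zeta^2,\dots$ of size $h$. Then $\|\zeta^{j+1}\|\le\|\zeta^j\|_1/\sqrt h$, so $\sum_{j\ge2}\|\zeta^j\|\le\frac\sigma2\|\zeta\|_1$. Apply the restricted isometry property to $(p,\zeta^1)$ and to each later block, and use the triangle inequality. ∎

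For an active record, define $g\in\mathbb R^k$ by $g_l=-\sigma x_ly_l$.

**Lemma 3.** Let $\mu$ be good, and fix $(x,y)$ with $\|g\|\le\frac1{32}$. Let $w\in\mathbb R^d$ have projection $a+Up^*$ onto $K$. Averaging over the lists,
$$\mathbb E_Af(w)\ \ge\ \sigma\|y\|_1+\langle g,p^*\rangle+\tfrac1{16}\,\mathrm{dist}(w,K),$$
with equality when $w\in K$.

*Proof.* In (2), substitute $p_l=x_l(1-z_{lJ_l})\in[-1,1]$, and $\zeta_{lj}=-x_lz_{lj}$ for $j\ne J_l$. Each feasible $z$ gives a decomposition
$$w=a+Up+\Xi\zeta+e$$
with cost
$$\sigma\|y\|_1+\langle g,p\rangle+\sigma\sum_{l,j}y_l|\zeta_{lj}|+\|e\|.$$
If $w\in K$, the choice $p=p^*$, $\zeta=0$ shows that $f(w)\le\sigma\|y\|_1+\langle g,p^*\rangle$. It remains to prove the inequality in the statement.

Pair the lists $A_l$ with $A_l'=([M]\setminus A_l)\cup\{J_l\}$, which have the same distribution. Let $f,f'$ be the two losses, with optimal decompositions $(p,\zeta,e)$ and $(p',\zeta',e')$ at $w$. Put
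$$\Delta=\|e\|+\|e'\|+\sigma\|\zeta\|_1+\sigma\|\zeta'\|_1 .$$
Since every $y_l\ge1$,
$$f(w)+f'(w)\ge2\sigma\|y\|_1+\langle g,p+p'\rangle+\Delta.\tag{6}$$

Subtracting the two decompositions gives $U(p-p')+\Xi(\zeta-\zeta')=e'-e$. By Lemma 2, $\|\zeta-\zeta'\|\le2\Delta$. The supports of $\zeta$ and $\zeta'$ are disjoint, so each has norm at most $2\Delta$. Using Lemma 2 again,
$$\|w-(a+Up)\|\le\|e\|+3\Delta+\sigma\|\zeta\|_1\le4\Delta .$$
Hence $\mathrm{dist}(w,K)\le4\Delta$.

Projection onto $K$ is nonexpansive, so $\|U(p-p^*)\|\le4\Delta$, and therefore $\|p-p^*\|\le8\Delta$. The same holds for $p'$. Thus $\langle g,p+p'\rangle\ge2\langle g,p^*\rangle-\Delta/2$, and (6) gives
$$f(w)+f'(w)\ge2\sigma\|y\|_1+2\langle g,p^*\rangle+\tfrac18\,\mathrm{dist}(w,K).$$
Average over the lists. ∎

**Lemma 4.** If $\mu$ is good, an active record satisfies $\mathbb E\|g\|^2\le1$ and $\Pr(\|g\|>\frac1{32})\le e^{-9\Lambda}$.

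*Proof.* By (4), $\mathbb E\|y\|^2\le2B=O(N^2\Lambda^2)$. Let $Y=\lceil10\Lambda/t_0\rceil$. Each $y_l$ exceeds $Y$ with probability at most $(1-t_0)^Y\le e^{-10\Lambda}$.

The variables $X_l=(y_l/Y)^2\,\mathbf 1\{y_l\le Y\}$ are independent and lie in $[0,1]$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{\sum_lX_l}\le e^{4B/Y^2}$. By Markov's inequality, except with probability $(k+1)e^{-10\Lambda}\le e^{-9\Lambda}$,
$$\|y\|^2\le4B+10\Lambda Y^2=O(N^2\Lambda^3).$$
The implied constants do not depend on $C_1$. Since $\|g\|^2=4\|y\|^2/h$, both claims hold when $C_1$ is large. ∎

Lemma 3 does not cover records with large $\|g\|$. We remove them, and add one rare linear loss to keep the risk exactly flat on $K$.

**Lemma 5.** For every good $\mu$, there is a distribution $\mathcal D_\mu$ of convex $1$-Lipschitz losses, within total variation $\frac1{50n}$ of $\mathcal P_\mu$, whose population risk is $(1,s/20)$-TNC with $\mathcal W_*=K$.

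*Proof.* Let $\Gamma=\{\|g\|\le\frac1{32}\}$ and $\eta=\frac1{100n}$. Expectations in this proof are over an active record. Put $\beta=\mathbb E[g\mathbf 1_\Gamma]$. Since $\mathbb Eg=0$, Lemma 4 and the Cauchy–Schwarz inequality give $\|\beta\|\le e^{-4.5\Lambda}$. The singular values of $U$ are at least $\frac12$, so there is a vector $u$ with $U^\top u=\beta$ and $\|u\|\le2\|\beta\|\le\eta$.

Define $\mathcal D_\mu$ as follows. With probability $\eta$, return the loss $w\mapsto-\frac{(1-\eta)s}\eta\langle u,w\rangle$. Otherwise draw from $\mathcal P_\mu$, and replace the loss by zero if it is active and $\Gamma$ fails. All these losses are convex and $1$-Lipschitz. The total variation from $\mathcal P_\mu$ is at most $\eta+e^{-9\Lambda}\le2\eta$.

The population risk is
$$F(w)=(1-\eta)s\,\big(\mathbb E[f(w)\mathbf 1_\Gamma]-\langle u,w\rangle\big).$$
With $p^*$ as in Lemma 3, we have $\langle u,w\rangle\le\langle u,a\rangle+\langle\beta,p^*\rangle+\eta\,\mathrm{dist}(w,K)$, with equality on $K$. When we apply Lemma 3, the terms $\langle\beta,p^*\rangle$ cancel. So $F$ equals a constant $c$ on $K$, and for all $w$,
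$$F(w)-c\ \ge\ (1-\eta)s\Big(\frac{\Pr(\Gamma)}{16}-\eta\Big)\mathrm{dist}(w,K)\ \ge\ \frac s{20}\,\mathrm{dist}(w,K).$$
Finally, $K\subseteq\mathcal W$ because $\|a\|+\frac32\sqrt k\le101\sqrt d$. ∎

### A.2 Proof of Proposition 1

Fix an $(\epsilon,\delta)$-DP $Q$-query algorithm. Draw $\mu$, draw $n$ records from $\mathcal P_\mu$, and let $w$ be the output. Define
$$\phi_l=\mathbf 1\{\langle w-a,\xi_l\rangle>0\},\qquad q_l(\tau)=\Pr(\phi_l=1\mid t_l=\tau).$$
We show that privacy keeps the average increase of $q_l$ small, while accuracy makes every increase large.

**Lemma 6.** $\frac1k\sum_l\big(q_l(1-t_0)-q_l(t_0)\big)\le0.34$.

*Proof.* Let $Z_{il}$ be the score of $(x_{il},y_{il})$ if record $i$ is active, and zero otherwise. The parameter $t_l$ affects only the distribution of these pairs. Therefore
$$q_l'(\tau)=\sum_i\mathbb E[\phi_lZ_{il}\mid t_l=\tau].$$
Termwise differentiation is valid because $P_\tau$ has geometric tails uniformly on $[t_0,1-t_0]$. Put $T_i=\sum_l\phi_lZ_{il}$. Integrating over $\tau$,
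$$\sum_l\big(q_l(1-t_0)-q_l(t_0)\big)=(1-2t_0)\sum_i\mathbb ET_i.\tag{7}$$

Define $T_i'$ like $T_i$, with the same scores, but using the output on the dataset whose $i$-th loss is replaced by zero. Given $\mu$ and the records, $T_i$ and $T_i'$ are the same function of the outputs on two neighboring datasets. This function is bounded in absolute value by $\|Z_i\|_1$. Applying Definition 1 to the level sets of its positive and negative parts gives
$$\mathbb ET_i\le\mathbb ET_i'+2\epsilon\,\mathbb E|T_i'|+2\delta\,\mathbb E\|Z_i\|_1 .$$

Condition on $\mu$, on the output used in $T_i'$, and on record $i$ being active. The scores $Z_{i1},\dots,Z_{ik}$ are then independent and centered. By (4) and (5),
$$\mathbb ET_i'=0,\qquad\mathbb E|T_i'|\le s\sqrt{12k\Lambda},\qquad\mathbb E\|Z_i\|_1\le6k .$$
So (7), divided by $k$, is at most $2sn\epsilon\sqrt{12\Lambda/k}+12n\delta\le0.22+0.12$. ∎

Let $r=\sqrt d/200$, which is the radius of $\mathcal W$ divided by $20200$.

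**Lemma 7.** Suppose that, for every good $\mu$, the algorithm run on $\mathcal D_\mu^n$ satisfies $\Pr(\mathrm{dist}(w,K)>r)\le0.1$. Then $q_l(t_0)\le0.2$ and $q_l(1-t_0)\ge0.8$ for every $l$.

*Proof.* Fix $l$ and condition on $t_l=t_0$. Put $b=a-\xi_l\in K$, and define the event
$$\mathcal E=\big\{\|w-b\|\le2r,\ \ \langle w-b,\xi_l\rangle\ge\tfrac14\big\}.$$
By Lemma 5, except with probability $0.02+0.02+0.1$, the parameter is good and $\mathrm{dist}(w,K)\le r$. On this event $\phi_l=1$ implies $\mathcal E$, because $K$ has diameter at most $3\sqrt k\le r$ and $\|\xi_l\|^2\ge\frac14$. It therefore suffices to prove $\Pr(\mathcal E)\le0.06$. We modify the experiment twice.

*Step 1: remove the minority signs.* In every active record with $x_{il}=+1$, redraw $(x_{il},y_{il})$ conditionally on $x_{il}=-1$ and rebuild the loss. The expected number of changed records is $snt_0$. By privacy, $\Pr(\mathcal E)$ changes by at most $snt_0(\epsilon+\delta)\le0.02$.

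Every active record now has vertex
$$v_i=b+\sum_{l'\ne l}x_{il'}\xi_{l'}.\tag{8}$$
So the data and $\mathcal E$ depend on $a$ only through $b$.

*Step 2: make $b$ independent.* Given the other sampled variables, $b$ is uniform in a ball of radius $100\sqrt d$ centered at $-\xi_l$. Draw it instead from the ball of the same radius centered at the origin.

Shifting the uniform distribution on a ball of radius $\rho$ by a vector $\xi$ changes it by at most $\|\xi\|\sqrt d/\rho$ in total variation. Indeed, each chord parallel to $\xi$ loses length at most $\|\xi\|$, and the volumes of the unit balls in dimensions $d-1$ and $d$ have ratio at most $\sqrt d$. Since $\mathbb E\|\xi_l\|\le1$, this step changes $\Pr(\mathcal E)$ by at most $0.01$.

It remains to show that $\Pr(\mathcal E)\le0.03$ in the modified experiment.

*Case A ($M=1$).* For an active record, let $f_i^0$ be the loss (2) with $z_{l1}$ fixed at zero. For other records, let $f_i^0=0$. By (8), the losses $f_i^0$ and the point $b$ are jointly independent of $\xi_l$. For active records,
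$$f_i(w)=\min_{0\le z\le2}\big\{\sigma y_{il}z+f_i^0(w-z\xi_l)\big\}\le f_i^0(w).$$

Suppose that $u\in\partial f_i^0(\hat w)$ and $\langle u,\xi_l\rangle\le\sigma$. This formula then gives $f_i(w)\ge f_i^0(\hat w)+\langle u,w-\hat w\rangle$ for all $w$. Consequently
$$f_i(\hat w)=f_i^0(\hat w)\qquad\text{and}\qquad u\in\partial f_i(\hat w)\subseteq\partial f_i^0(\hat w).\tag{9}$$

Run the algorithm, with the same coins, on the losses $f_i^0$. For each query $(\omega,\psi)$ with solution $\hat w$, record $2n$ vectors:

- the $n$ minimum-norm subgradients at $\hat w$;
- subgradients $u_i\in\partial f_i^0(\hat w)$ with $-\sum_i\omega_iu_i\in\partial\psi(\hat w)$, which exist because the losses are finite everywhere.

The recorded vectors have norm at most $1$ and are independent of $\xi_l$. By (3), all of them have inner product at most $\sigma$ with $\xi_l$, except with probability
$$2nQe^{-\sigma^2d/2}=2nQe^{-2d/h}\le0.01 .$$

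Outside this exceptional event, (9) shows that each $\hat w$ also solves its query for the losses $f_i$, with the same values and minimum-norm subgradients. By induction on the queries, the two runs have the same output.

The output on the losses $f_i^0$ is, jointly with $b$, independent of $\xi_l$. By Chebyshev's inequality, it satisfies $\mathcal E$ with probability at most $16(2r)^2/d=1/625$. Hence $\Pr(\mathcal E)\le0.03$.

*Case B.* Here we give the algorithm the full losses. Let $m$ be the number of active records, and let $I\subseteq[M]$ be the intersection of their $l$-th lists, with $I=[M]$ if $m=0$. By (8), the dataset depends on $J_l$ only through these lists. The lists have the same likelihood under every $J_l\in I$. So, given $\Xi$, $b$, the lists and the output, $J_l$ is uniform in $I$.

Given $m$, the size $|I|-1$ is binomial with parameters $M-1$ and $2^{-m}$. Thus $\mathbb E[1/|I|\mid m]\le2^m/M$. Two applications of Markov's inequality give
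$$\Pr(|I|<d)\le\Pr(m>100sn)+\frac{d\,2^{100sn}}M\le0.02 .$$

Let $\Xi_I$ be the matrix with columns $\xi_{lj}$ for $j\in I$. The set $I$ is independent of $\Xi$. The operator norm of a standard Gaussian $d\times|I|$ matrix has mean at most $\sqrt d+\sqrt{|I|}$ and variance at most $1$. Therefore
$$\mathbb E\big[\|\Xi_I\|_{\rm op}^2\,\big|\,I\big]\le3(d+|I|)/d .$$
If $\|w-b\|\le2r$, then at most $64r^2\|\Xi_I\|_{\rm op}^2$ indices $j\in I$ satisfy $\langle w-b,\xi_{lj}\rangle\ge\frac14$. It follows that
$$\Pr(\mathcal E)\le0.02+64r^2\cdot\frac6d\le0.03 .$$

This proves $q_l(t_0)\le0.2$. For $t_l=1-t_0$, repeat the argument with $b=a+\xi_l$, with all signs forced to $+1$, and with $-\xi_l$ in place of $\xi_l$. It gives $\Pr(\phi_l=0)\le0.2$. ∎

**Proof of Proposition 1.** If the hypothesis of Lemma 7 held, every difference $q_l(1-t_0)-q_l(t_0)$ would be at least $0.6$. This contradicts Lemma 6. So for some good $\mu$, the output on $\mathcal D_\mu^n$ is farther than $r$ from $K$ with probability greater than $0.1$. Lemma 5 gives the required growth. Rescaling the domain and the losses gives general $R$ and $L$. ∎

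### A.3 Proofs of the Main Results

**Proof of Theorems 1 and 2.** Given $s$ satisfying (1), choose $R$ so that $(2R)^{\theta-1}=\frac{sL}{20\lambda}$. Distances in $\mathcal W$ are at most $2R$, so the instance of Proposition 1 is $(\theta,\lambda)$-TNC. With probability greater than $\frac1{10}$, the excess risk is at least
$$\frac{sL}{20}\cdot\frac R{20200}=\frac1{40400}\Big(\frac{L^\theta}\lambda\Big)^{\frac1{\theta-1}}\Big(\frac s{20}\Big)^{\frac\theta{\theta-1}}.$$

For Theorem 1, take $s=\min\big\{1,\frac1{n\epsilon}\sqrt{d/(C\Lambda^3H)}\big\}$, which satisfies (1).

For Theorem 2, put $m=\big(d/(2C\Lambda^4\epsilon^2)\big)^{1/3}$ and $s=\min\{1,m/n\}$. The hypothesis gives $m\ge m\epsilon\ge1$. The right side of (1) is then at most $C\Lambda^3(m\epsilon)^2\cdot2\Lambda m=d$. ∎

**Proof of Lemma 1.** We use the following result for general convex Lipschitz losses (Asi et al., 2021, Section 4.1). On a set of diameter $D$, and for $\beta\le\frac1{n+d}$, there is an $(\epsilon,\delta)$-DP algorithm that solves $O(\log n)$ regularized ERM problems and, with probability $1-\beta$, has excess risk
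$$LD\cdot O\Big(\frac{\sqrt{\log(1/\beta)}\log^{3/2}n}{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}\log(1/\beta)\log n}{n\epsilon}\Big).$$

Split the data into $T=1+\lceil\frac{\log_2n}{\theta-1}\rceil$ batches, and take $\beta=(n+d)^{-\theta/(\theta-1)}$. Write the guarantee on one batch as $\gamma LD/2$, with $\gamma\ge1/n$.

By TNC and the Lipschitz property, every $w_0\in\mathcal W$ is within $R_0=(L/\lambda)^{1/(\theta-1)}$ of $\mathcal W_*$. In particular, the excess risk never exceeds $LR_0$. At stage $i=0,1,\dots$, put $R_i=2^{-i}R_0$. Obtain $w_{i+1}$ by running the algorithm on a fresh batch over $\mathcal W\cap\mathbb B(w_i,R_i)$.

If $\mathrm{dist}(w_i,\mathcal W_*)\le R_i$ and the run succeeds, then $w_{i+1}$ has excess risk at most $\gamma LR_i$. As long as $\gamma LR_i\le\lambda(R_i/2)^\theta$, TNC gives $\mathrm{dist}(w_{i+1},\mathcal W_*)\le R_{i+1}$.

Stop after the first stage at which this inequality fails, which happens for some $i<T$. Then $R_i<(2^\theta\gamma L/\lambda)^{1/(\theta-1)}$, and the bound $\gamma LR_i$ gives the claimed rate. Failed runs add at most $T\beta LR_0$ to the expectation. Privacy holds because the batches are disjoint. ∎

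**Proof of Corollary 1.** Lemma 1 is the upper bound. Theorem 1 gives the privacy term unless $d$ is polylogarithmic. It remains to obtain the terms $\frac1{\sqrt n}$ and $\frac1{n\epsilon}$, for which the usual two-point argument suffices.

Let $s=\frac1{10}\min\{1,\max\{\frac1{\sqrt n},\frac1{n\epsilon}\}\}$. Let $\mathcal W$ be the segment $[-R,R]$ on the first axis, where $(2R)^{\theta-1}=sL/\lambda$. Use the losses $\pm Lw_1$, with the sign having mean $s$ or $-s$. Both instances are $(\theta,\lambda)$-TNC.

By Pinsker's inequality and by privacy, the two output distributions are within total variation $\min\{2s\sqrt n,\ sn(\epsilon+\delta)\}\le\frac15$. So on one of the instances, the excess risk is at least $sLR$ with probability at least $\frac25$. ∎

**Proof of Theorem 3.** We first compare two functions $G,G'\in\mathcal G$ with $|G-G'|_{\mathcal V}\le\lambda/2$. Let $w$ minimize $G'$, let $w^*$ be its projection onto $\arg\min G$, and put $\rho=\|w-w^*\|$ and $\nu=\frac\alpha{10\kappa}$. Rounding both points to the net gives
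$$\lambda\rho\le(G-G')(w)-(G-G')(w^*)\le\tfrac\lambda2(\rho+2\nu+\alpha)+4L\nu .$$
Hence $\rho\le2\alpha$. By symmetry, the two sets of minimizers are within Hausdorff distance $2\alpha$.

Let $p,p'$ be the projections of $w_0$ onto these two sets. The optimality condition for a projection gives $\langle w_0-p,p'-p\rangle\le2D\alpha$ and $\langle w_0-p',p-p'\rangle\le2D\alpha$. Adding them,
$$\|p-p'\|\le2\sqrt{D\alpha}.\tag{10}$$

*Privacy.* The statistic $\mathrm{fit}$ has sensitivity at most $2L/n\le\lambda/32$. Let $S,S'$ be neighboring datasets.

If either has fit at least $\lambda/8$, then both have fit at least $3\lambda/32$. Each run then returns $w_0$, except with probability $e^{-n\epsilon/(128\kappa)}\le\delta$.

Otherwise $|G_S-G_{S'}|_{\mathcal V}\le\lambda/4+2L/n\le\lambda/2$, so (10) applies. On this pair, the algorithm composes an $\frac\epsilon2$-DP Laplace test with an $(\frac\epsilon2,\delta)$-DP Gaussian mechanism.

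*Accuracy.* Hoeffding's inequality and a union bound over pairs in $\mathcal V$ give $|\hat F_S-F|_{\mathcal V}\le\lambda/32$ with probability $0.99$. Since $F\in\mathcal G$, the test then passes with probability at least $0.99$. Moreover $|G_S-F|_{\mathcal V}\le\lambda/2$, so $\mathrm{dist}(p_S,\mathcal W_*)\le2\alpha\le r/2$.

By Markov's inequality, with probability $0.99$ the Gaussian noise has norm at most $60\sqrt{dD\alpha\log(2/\delta)}/\epsilon=r/2$. Projecting onto $\mathcal W$ does not increase the distance to $\mathcal W_*$. ∎

**Proof of Corollary 2.** Here $\kappa=20$ and $\log(D/\alpha)=O(\log d)$. So Theorem 3 applies with $n=O(d\log d)$ and $|\mathcal V|=\exp(O(d\log d))$ queries.

For the lower bound, take $s=1$ in Proposition 1. Both $n\epsilon$ and $\Lambda$ are $O(\log d)$. Hence (1) holds whenever $\log Q\le c\,d/\log^5d$, for a small constant $c>0$ and large $d$. ∎
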